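# Lower Bounds on the Interaction Complexity of Smooth Only-Costly-Observable MDPs Whose Sensor Moves the State

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Only-Costly-Observable MDP (OCOMDP), the state is seen only through a costly action, which may also change it. We study learning when the states lie in $[0,1]^d$, rewards and transitions are 1-Lipschitz, and observing moves the state by at most $\rho$ in expectation. Consider horizon $T$, observation cost $T$, four actions and a small constant margin $\epsilon$. If $\rho\le\epsilon/T$, then $T^{O(d)}$ steps suffice, whatever the number of states. For $d\ge32$ and large $T$, raising $\rho$ by a factor $O_d(\log T)$ makes $T^{d^{\Omega(d)}}$ steps necessary. More generally, in an explicit range of parameters, the interaction complexity with $k$ actions is $k^{\Theta(\min\{T,\rho T/\epsilon\})}$.

## Introduction

An agent in an OCOMDP is blind, except when it pays for a special action $\alpha$ which reveals the state. Fox & Tennenholtz (2007) introduced the model and the UR-MAX algorithm. UR-MAX comes within a margin $\epsilon$ of the best blind $T$-step return from the worst initial distribution. Its number of steps is polynomial in $T$, $1/\epsilon$, the observation cost $C$, the number $k$ of actions and the number $n$ of states.

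When a state is a vector of physical quantities, $n$ is very large. In fully observable MDPs the usual remedy is smoothness: nearby states behave alike, so $n$ can be replaced by the size of a grid (Kakade, Kearns, & Langford 2003; see also Kara & Yüksel 2023). It is natural to expect the same improvement for UR-MAX, with about $(T/\epsilon)^{O(d)}$ steps in dimension $d$.

We show that this depends on the feature which separates OCOMDPs from the earlier model of Hansen, Barto, & Zilberstein (1997), namely that $\alpha$ acts on the environment. Suppose that $\alpha$ moves the state by an expected distance of at most $\rho$, and write

$$X=T/\epsilon,\qquad H=\min\{T,\rho T/\epsilon\},\qquad m=\lfloor d/16\rfloor .$$

We prove that $(C+1)^2X^{O(d)}k^{O(1+H)}$ steps suffice for 1-Lipschitz models. Our main result is that the exponential dependence on $H$ is necessary. It assumes $d\ge32$, $k\ge4$, $\epsilon\le2^{-12}$, $C\ge T$, and that $X$ is large enough in terms of $d$. Under these conditions the two bounds have three consequences.

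- **A tight range.** If $X^d\le k^H\le X^{m^m}$, $H\ge2^{13}$ and $C\le X^d$, the interaction complexity is $k^{\Theta(H)}$.
- **A threshold in fixed dimension.** Let $k=4$, $C=T$, $\epsilon=2^{-12}$, and let $T$ be large. The complexity is $T^{O(d)}$ at $\rho=\epsilon/T$. It is at least $T^{m^m/2}$ when $\rho$ is larger by a factor of order $m^m\log T$.
- **A doubly exponential cost of dimension.** Let $k=4$, $C=T=m^m$ and $\rho=\epsilon=T^{-4}$. The complexity is $2^{\Theta(T)}$, which is doubly exponential in $d$. With $\rho=0$ it is at most $2^{O(d^2\log d)}$.

The difficulty is that a disturbing sensor does not show the two ends of an undisturbed transition. The agent can measure the effect of an action only on a whole belief, and must extrapolate linearly, as UR-MAX does. Extrapolation amplifies the error made by rounding states to a grid.

The closest earlier results concern this amplification. Du et al. (2020) and Lattimore, Szepesvári, & Weisz (2020) prove exponential lower bounds for linear models with a small uniform error. Their constructions take nearly orthogonal vectors, and use the error, which may be an arbitrary function, to cancel the inner products. Here the error must itself come from a Lipschitz function on the same cube, and the agent is free to use a finer grid. We therefore need a construction which works at all scales together. For small $\gamma$, it gives $(1/\gamma)^{d^{\Omega(d)}}$ beliefs $b_w$ and 1-Lipschitz functions $f_\theta$ on the cube, such that $\mathbf E_{b_w}f_\theta$ is $\gamma$ for $w=\theta$ and exactly $0$ otherwise.

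Nam, Fleming, & Brunskill (2021) and Ryabchenko & Mou (2025) give learning algorithms for purchased and action-triggered observations. Chen et al. (2023) prove lower bounds for revealing POMDPs by hiding a combination lock, as we also do. We know of no earlier bounds on learning in terms of both the dimension and the disturbance caused by the sensor.

The next section defines the problem. We then construct the hard models, analyze them, and prove the upper bound. The last section includes what remains open.

## Models

**Definition 1 (OCOMDP)** *An OCOMDP $M$ consists of a finite state set $S$, a set $A$ of $k$ ordinary actions, an observation action $\alpha\notin A$ of cost $C\ge0$, a reward function $r:S\to[0,1]$, and a transition function $t:S\times(A\cup\{\alpha\})\to\Delta(S)$.*

Taking $\alpha$ in state $s$ reveals $s$, and the next state is then drawn from $t(s,\alpha)$. Ordinary actions reveal nothing, not even the reward. A policy chooses actions, possibly at random, from the history of actions and observations. Its $N$-step return from an initial distribution $b_0$ is

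$$\mathbf E\,\frac1N\sum_{i=1}^N\left(r(s_i)-C\,I_{[a_{i-1}=\alpha]}\right),$$

where $I$ denotes an indicator. The *belief* is the conditional distribution of the state given the history.

A *plan* is a word $w\in A^T$, and $U_M(s,w)$ is its $T$-step return from $s$. We use the benchmark of Fox & Tennenholtz,

$$U^*_M=\min_{b\in\Delta(S)}\max_{w\in A^T}\mathbf E_{s\sim b}U_M(s,w)=\max_{\pi\in\Delta(A^T)}\min_{s\in S}\mathbf E_{w\sim\pi}U_M(s,w).$$

The second equality is the minimax theorem. We call a maximizing $\pi$ a *maximin distribution*.

Let $S\subset[0,1]^d$, with the maximum norm $\|\cdot\|$. The Wasserstein distance $W(b,b')$ is the maximum of $|\mathbf E_bg-\mathbf E_{b'}g|$ over 1-Lipschitz functions $g:S\to[0,1]$.

**Definition 2 (Smoothness and Disturbance)** *$M$ is smooth if $r$ is 1-Lipschitz and, for all states $s,s'$ and all $a\in A\cup\{\alpha\}$,*

$$W(t(s,a),t(s',a))\le\|s-s'\|.$$

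*The disturbance of $M$ is $\max_s\mathbf E_{s'\sim t(s,\alpha)}\|s'-s\|$.*

For a word $u$, let $t(s,u)$ be the distribution reached by playing $u$ from $s$. In a smooth model, induction on the length of $u$ shows that $s\mapsto\mathbf E_{t(s,u)}g$ is 1-Lipschitz whenever $g$ is.

**Definition 3 (Interaction Complexity)** *$N^*=N^*(d,k,\rho,C,T,\epsilon)$ is the least positive integer $N$ with the following property. For every finite $S\subset[0,1]^d$ and every $A$ of size $k$, $r$ and $b_0$, there is a policy whose $N$-step return is at least $U_M^*-\epsilon$ in every smooth OCOMDP $M$ with these components, cost $C$, and disturbance at most $\rho$.*

Thus only the transitions are unknown, and computation is free. The symbols $X$, $H$ and $m$ keep their meaning from the introduction.

## The Smooth Lock

The hard model hides a password $\theta$ of $B$ letters. Each word $w$ of this length is associated with a polynomial $p_w$. As the agent types $w$, the state accumulates one randomly chosen linear image of $p_w$, which we call a view. A test action compares it with the same view of $p_\theta$.

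A coarse view can have a large effect on the test, but it sometimes confuses different polynomials, which would leak information about $\theta$. Finer views cancel these errors exactly. They occupy states which are closer together, so smoothness allows them only a small effect. The construction makes the errors shrink faster than the distances.

### Parameters

For a sufficiently large absolute constant $X_0$, we assume

$$d\ge32,\quad k\ge4,\quad 0<\epsilon\le2^{-12},\quad C\ge T,\quad X\ge\max\{X_0,m^{5m}\}.\tag{1}$$

Let $B$ be a positive integer with

$$B\le2^{-13}H,\qquad (k-2)^{2B}\le X^{m^m}.\tag{2}$$

Then $B\le\frac12X^{1/5}\log_2X$. By Bertrand's postulate there is a prime $q$ with

$$\frac{X}{3072(B+1)}<q^3\le\frac{X}{384(B+1)}.\tag{3}$$

Since $\frac13\cdot\frac45>\frac14$, a large enough $X_0$ ensures $q\ge X^{1/4}\ge\max\{B,m\}$. Set

$$\gamma=q^{-3}/4,\qquad \kappa=q^{-3}/2,\qquad R_\ell=q^{2^\ell}\quad(\ell\ge0).$$

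Note that $R_\ell\ge2^{\ell+1}$. Let $L\ge1$ be the integer with $m^{m-1}/2<2^L\le m^{m-1}$.

Fix a tower of finite fields $F_0\subset F_1\subset\cdots$ with $|F_\ell|=R_\ell^4$. Let $P$ be the space of polynomials over $F_0$ in $m$ variables, of degree less than $m$ in each variable. Its dimension over $\mathbb F_q$ is $4m^m$.

The ordinary actions are *reset*, *test*, and a set $\Gamma$ of $k-2$ letters. Choose $e_{i,a}\in P$, for $1\le i\le B$ and $a\in\Gamma$, so that the polynomials

$$p_w=\sum_{i=1}^Be_{i,w_i}\qquad(w\in\Gamma^B)$$

are distinct. Such a choice exists. Under a uniformly random choice, two given words collide with probability $1/|P|$, and the number of pairs is less than $(k-2)^{2B}\le X^{m^m}\le q^{4m^m}=|P|$.

### Views

**Definition 4 (View)** *A view $v$ of level $\ell$ consists of an $\mathbb F_q$-linear map $\Lambda_v:P\to\mathbb F_q^{8m2^\ell}$ and a real function $g_v$ on $\mathbb F_q^{8m2^\ell}$.*

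For $p\in P$ and $0\le j\le m$, let $z_{\ell,j}(p)$ be the fraction of the points of $F_{\ell+1}^j\times F_\ell^{m-j}$ at which $p$ vanishes. Thus $z_{\ell,m}=z_{\ell+1,0}$. For a univariate polynomial $\psi$, let $\phi_\ell(\psi)$ be the fraction of the points of $F_\ell$ at which it vanishes.

Our views come in groups.

- For $0\le\ell<L$ and $1\le j\le m$, group $(\ell,j)$ has one view of level $\ell$ for each $x\in F_{\ell+1}^{j-1}\times F_\ell^{m-j}$. The map $\Lambda_v$ substitutes $x$ for all variables except the $j$th. The result is a univariate polynomial $\psi$ of degree less than $m$ over $F_{\ell+1}$, and we identify the space of these polynomials with $\mathbb F_q^{8m2^\ell}$. We set $g_v(\psi)=\phi_{\ell+1}(\psi)-\phi_\ell(\psi)$, except in group $(0,1)$, where $g_v(\psi)=\phi_1(\psi)$.
- Group $(L,1)$ has a single view, of level $L$. Its map $\Lambda_v$ is any linear injection, which exists since $4m^m\le8m2^L$. We set $g_v(\Lambda_vp)=I_{[p=0]}-z_{L,0}(p)$, and $g_v=0$ outside the image.

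Give each group $(\ell,j)\ne(0,1)$ the weight $2^{-\ell-2}/m$. These weights sum to less than $1/2$, and group $(0,1)$ receives the remainder of a total weight of 1. Let $\mu$ be the distribution which picks a group by weight, and then a uniform view in it. Let $h_v$ be $\gamma g_v$ divided by the weight of the group of $v$.

### States

There are two special states, *win* and *lose*. The others are *working states* $(v,i,y,\chi)$, where

- $v$ is a view, whose level we denote by $\ell$,
- $i\in\{0,\dots,B\}$ is a clock,
- $y$ is a register of $8m2^\ell$ integers in $[0,i(q-1)]$, and
- $\chi\in\{0,1\}$ is a mark. The state is *marked* if $\chi=1$.

We place a working state in the cube as follows. Coordinates beyond these $16m$ are zero.

| Coordinates | Number | Value |
|---|---|---|
| reward | 1 | $1/2$ |
| special flag | 1 | $0$ |
| mark | 1 | $\chi q^{-3}$ |
| level | 1 | $2^{-\ell}$ |
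| clock | 1 | $i/q$ |
| address | $8m-5$ | multiples of $1/R_\ell$ in $[0,1)$ which identify $v$ within its level |
| register | $8m$ | $R_\ell^{-3}\sum_{j<2^\ell}y_jq^{2j}$ for each block $(y_0,\dots,y_{2^\ell-1})$ of $y$ |

There are enough addresses, since level $\ell$ has at most $mR_\ell^{8(m-1)}\le R_\ell^{8m-5}$ views. Register entries are less than $q^2$, since $B\le q$. Hence the register coordinates determine $y$, and they lie in $[0,1/R_\ell)$.

We place *win* at $(1,1,0,\dots,0)$ and *lose* at $(0,1,0,\dots,0)$. Each is at distance 1 from every other state. The reward of any state is its first coordinate.

The initial distribution $b_0$ is that of $(v,0,0,0)$ with $v\sim\mu$. We also fix an arbitrary marked state $s^\circ$.

### Transitions

For $\theta\in\Gamma^B$, define

$$f_\theta(v,B,y,0)=h_v\big((y\bmod q)-\Lambda_vp_\theta\big),$$

and $f_\theta=0$ on all other states. The model $M_\theta$ has the following transitions.

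1. *reset* draws the next state from $b_0$.
2. A letter $a$ takes a working state with $i<B$ to $(v,i+1,y+\Lambda_ve_{i+1,a},\chi)$. The added entries are read as integers in $\{0,\dots,q-1\}$, and the sum is not reduced. A working state with $i=B$ is unchanged.
3. *test* takes a working state $s$ to *win* with probability $\kappa+f_\theta(s)$, and to *lose* with probability $\kappa-f_\theta(s)$. Otherwise the next state is drawn from $b_0$.
4. In *win* or *lose*, a letter or *test* leads to $s^\circ$ with probability $1/T$, and otherwise leaves the state unchanged.
5. $\alpha$ sets the mark of a working state to 1, and leaves *win* and *lose* unchanged.

Lemma 6 below gives $|f_\theta|\le\kappa$, so line 3 is well defined. We also use a model $M_\emptyset$, in which $f_\theta$ is replaced by zero.

## Analysis

**Theorem 5 (Lower Bound)** *Under conditions (1), every positive integer $B$ which satisfies (2) gives*

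$$N^*\ge(k-2)^B/48.$$

We first show that the errors of the views cancel and that $M_\theta$ is smooth. We then show that a near-optimal agent must try the password, and that until it does, it cannot tell $M_\theta$ from $M_\emptyset$.

The first lemma starts from polynomial fingerprinting. It uses the fact that a nonzero polynomial of total degree $D$ over a finite field $F$ vanishes on at most a $D/|F|$ fraction of the points (Schwartz 1980; Zippel 1979). Treating one variable at a time along axis-parallel lines follows the sum-check protocol (Lund et al. 1992). Telescoping across scales is similar in spirit to Davie's (1973) counterexample to the approximation property.

**Lemma 6 (Cancellation)** *Every view of level $\ell$ has $|h_v|\le R_\ell^{-3}/2$. For every $p\in P$,*

$$\mathbf E_{v\sim\mu}\,h_v(\Lambda_vp)=\gamma I_{[p=0]}.$$

**Proof** The expectation is $\gamma$ times the sum, over the groups, of the group average of $g_v(\Lambda_vp)$. This average is $z_{0,1}(p)$ in group $(0,1)$. It is $z_{\ell,j}(p)-z_{\ell,j-1}(p)$ in every other group with $\ell<L$. These terms telescope to $z_{L,0}(p)$, and group $(L,1)$ adds $I_{[p=0]}-z_{L,0}(p)$. This proves the identity.

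In group $(0,1)$ we have $|g_v|\le1$ and weight at least $1/2$, so $|h_v|\le2\gamma=R_0^{-3}/2$.

Consider any other group with $\ell<L$. If $\psi=0$, then $g_v(\psi)=1-1=0$. Otherwise $\psi$ has fewer than $m$ roots, so $|g_v(\psi)|\le m/R_\ell^4$. In group $(L,1)$ the value at $p=0$ is also 0, and the Schwartz–Zippel bound gives $|g_v|\le m^2/R_L^4$ elsewhere. In both cases

$$|h_v|\le\gamma\cdot m2^{\ell+2}\cdot m^2R_\ell^{-4}=(m/q)^3\,2^\ell R_\ell^{-4}\le R_\ell^{-3}/2.\qquad■$$

For a word $w$ of at most $B$ letters, let $b_w$ be the distribution reached by playing $w$ from $b_0$. If $w$ has $B$ letters, the register is congruent to $\Lambda_vp_w$ modulo $q$. If it is shorter, $f_\theta$ vanishes on the support of $b_w$. Applying lemma 6 to $p_w-p_\theta$, we get

$$\mathbf E_{b_w}f_\theta=\gamma I_{[w=\theta]}.\tag{4}$$

**Lemma 7 (Smoothness)** *$M_\theta$ is smooth, and its disturbance is at most $\rho$.*

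**Proof** The reward is a coordinate, so it is 1-Lipschitz. Since $W\le1$, the condition on transitions holds for every pair which includes *win* or *lose*. Let $s,s'$ be distinct working states, and let $\ell$ be the smaller of their levels. We use two facts.

(a) If their views or clocks differ, then some level, address or clock coordinate differs by at least $1/R_\ell$. Indeed, different levels give a gap of at least $2^{-\ell-1}$, different views of one level give at least $1/R_\ell$, and different clocks give at least $1/q$.

(b) In every case $\|s-s'\|\ge R_\ell^{-3}$. If (a) does not apply, then either the registers differ, giving a gap of at least $R_\ell^{-3}$, or the marks differ, giving $q^{-3}$.

The action *reset* has the same outcome distribution in both states. The action $\alpha$ makes their marks equal and changes nothing else.

For *test*, the two outcome distributions differ by a transfer of mass between *win* and *lose*. By lemma 6 and (b), this mass is

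$$|f_\theta(s)-f_\theta(s')|\le R_\ell^{-3}\le\|s-s'\|.$$

Finally, consider a letter. If the states share their view and clock, both are translated by the same vector. Otherwise, no gap outside the register increases, and the register coordinates of both states stay in $[0,1/R_\ell)$. By (a), the distance does not increase.

The action $\alpha$ moves a state by at most $q^{-3}$. By (2) and (3),

$$q^{-3}<3072(B+1)/X\le6144B/X\le H/X\le\rho.\qquad■$$

The *current word* of a history consists of the letters played since the last *test* or *reset* (or since the start), truncated to the first $B$. The agent *tries* $w\in\Gamma^B$ when it takes *test* with current word $w$. In $N$ steps there are at most $N/(B+1)$ tries.

**Lemma 8 (Hidden Password)** *In $M_\theta$ and in $M_\emptyset$, every belief has the form $\omega b_w+\nu$. Here $w$ is the current word, $0\le\omega\le1$, and $\nu$ is a nonnegative measure on the marked and special states. For every policy and every $N$, the probability of trying $\theta$ within $N$ steps is the same in the two models.*

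**Proof** The form holds initially, and a letter preserves it. After *test* or *reset* the current word is empty, and all unmarked working mass has just been drawn from $b_0$. After $\alpha$ the state is marked or special, whatever was observed, so $\omega=0$.

The two models differ only in *test*. On a belief of the above form, (4) shows that *test* sends $\omega\gamma I_{[w=\theta]}$ more mass to *win* in $M_\theta$ than in $M_\emptyset$, and the same amount less to *lose*. All other masses agree.

By induction, a history without a try of $\theta$ has the same probability in both models, and leads to the same belief. Hence the first try of $\theta$ occurs at any given step with the same probability in both. ■

Let $G=\gamma T/(B+1)$. By (1) and (3),

$$96\epsilon\le G<768\epsilon\le1/4.\tag{5}$$

**Lemma 9 (Returns)** *$U^*_{M_\theta}\ge\frac12+\frac G{48}$. The $N$-step return of any policy in $M_\theta$ is at most*

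$$\tfrac12+G\cdot\Pr[\theta\text{ is tried within }N\text{ steps}].$$

**Proof** Let $D_i$ be the mass of *win* minus the mass of *lose* in the belief after $i$ steps. The conditional expectation of $r(s_i)$ is $\frac12+\frac12D_i$. By (4) and lemma 8, $D_{i+1}$ is

- $0$ after *reset*,
- $(1-\frac1T)D_i$ after a letter,
- $(1-\frac1T)D_i+2\gamma\omega I_{[w=\theta]}$ after *test*, and
- at most 1 after $\alpha$.

For the first claim, let $J=\lfloor T/(2(B+1))\rfloor$. By (2), $J\ge1$, and therefore $J\ge T/(4(B+1))$. Consider the plan which takes *reset*, repeats $J$ times the word $\theta$ followed by *test*, and then plays letters. Its return does not depend on the initial state.

At each of its tests,

$$\omega\ge(1-2\kappa)^J\ge1-2\kappa J\ge1-2G\ge\tfrac12.$$

So each test adds at least $\gamma$ to $D$. At least a fraction $(1-\frac1T)^{T-1}\ge\frac13$ of each addition remains until step $T$. Thus $D_i\ge0$ at every step, and $D_i\ge\gamma J/3$ in the last $T-J(B+1)\ge T/2$ steps. The return is at least $\frac12+\gamma J/12\ge\frac12+G/48$.

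For the second claim, let $N_\alpha$ count the uses of $\alpha$, let $N_\theta$ count the tries of $\theta$, and write $D_i^+=\max\{D_i,0\}$. Then

$$D_{i+1}^+\le(1-\tfrac1T)D_i^++I_{[a_i=\alpha]}+2\gamma I_{[a_i\text{ tries }\theta]}.$$

Summing, with $D_0=0$, gives $\sum_{i=1}^ND_i^+\le T(N_\alpha+2\gamma N_\theta)$. The expected total reward, net of costs, is therefore at most

$$\frac N2+\left(\frac T2-C\right)\mathbf EN_\alpha+\gamma T\,\mathbf EN_\theta.$$

The middle term is not positive. The claim follows from $N_\theta\le\frac N{B+1}I_{[N_\theta>0]}$. ■

**Proof (Theorem 5: Lower Bound)** The models $M_\theta$ share $S$, $A$, $r$ and $b_0$. By lemma 7, definition 3 covers all of them. Suppose that one policy has an $N$-step return of at least $U^*_{M_\theta}-\epsilon$ in each.

By (5) and lemma 9, this policy tries $\theta$ in $M_\theta$ with probability at least $1/96$. By lemma 8, in $M_\emptyset$ it tries each of the $(k-2)^B$ words with probability at least $1/96$. Hence

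$$\frac{(k-2)^B}{96}\le\frac N{B+1}\le\frac N2.\qquad■$$

## An Upper Bound

**Theorem 10 (Upper Bound)** *There is an absolute constant $c$ such that, for all $d,T\ge1$, $k\ge2$, $0<\epsilon\le\frac12$ and $C,\rho\ge0$,*

$$N^*\le(C+1)^2X^{cd}k^{c(1+H)}.$$

The idea is to learn the effect of whole words of length about $H$. Each is learned with an error of about $\rho$, and a plan consists of few enough of them for the errors to be affordable. When $\rho$ is too large for this, we treat each plan as the arm of a bandit.

Both methods run for $N_0T$ steps, in phases. Set $\xi=\epsilon/(4(3+2C))$. At the start of phase $j$, in a hidden state $\sigma_j$, the agent draws a plan $w_j$ from a distribution determined by its history. With probability $1-\xi$ it plays $w_j$. Otherwise it *explores*, using at most $T+2$ steps and taking $\alpha$ at most twice, and then pads the phase to $3T$ steps with ordinary actions. A final exploring phase may be cut short. Write $Y_j=U_M(\sigma_j,w_j)$.

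**Lemma 11 (Phases)** *If $\mathbf E\sum_j(U_M^*-Y_j)\le\frac34\epsilon N_0$, then the return is at least $U_M^*-\epsilon$.*

**Proof** Suppose there are $\Phi$ phases, of which $\Phi'$ explore. Then $\Phi\le N_0\le\Phi+2\Phi'$ and $\mathbf E\Phi'\le\xi N_0$. The return, multiplied by $N_0$, is at least $\mathbf E\sum_jY_j-(1+2C)\mathbf E\Phi'$. It therefore falls short of $N_0U_M^*$ by at most

$$\mathbf E\sum_j(U_M^*-Y_j)+(3+2C)\xi N_0\le\epsilon N_0.\qquad■$$

**Lemma 12 (Large Disturbance)** *Theorem 10 holds when $\rho>\epsilon/32$.*

**Proof** We use the following guarantee of exponential weights (Cesa-Bianchi & Lugosi 2006, Theorem 2.2). For $K$ experts and at most $N_0$ rounds of gains in $[0,g]$, the total weighted gain is within $g\sqrt{N_0\ln K}$ of that of the best expert. Our experts are the $k^T$ plans, and the gains are estimated by importance weighting, as in Auer et al. (2002).

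To explore, draw a uniform plan $w'$ and a uniform $i\in\{1,\dots,T\}$. Play $i$ steps of $w'$, and observe the state $s$ reached. Give $w'$ the gain $k^Tr(s)/\xi$. All other gains, including those of non-exploring phases, are zero. For the analysis, a phase which is cut short is assigned the gains it would have had.

Given the past and $\sigma_j$, the expected gain of each plan $w$ is $U_M(\sigma_j,w)$. Comparing with a maximin distribution of $M$ gives

$$\mathbf E\sum_j(U_M^*-Y_j)\le\frac{k^T}\xi\sqrt{N_0T\ln k}.$$

Lemma 11 applies with $N_0=\lceil4k^{2T}T\ln k/(\xi\epsilon)^2\rceil$. Since $T\le32H$, the number of steps has the required form. ■

**Lemma 13 (Small Disturbance)** *Theorem 10 holds when $\rho\le\epsilon/32$.*

**Proof** We use optimism and a simulation argument, following Brafman & Tennenholtz (2002). Set

$$\delta=\frac\epsilon{32T},\qquad J=\left\lfloor\frac\epsilon{32\max\{\rho,\delta\}}\right\rfloor\ge1,\qquad\lambda=\lceil T/J\rceil\le3+64H.$$

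Cut each plan into at most $J$ consecutive segments of length at most $\lambda$. Partition the cube into $Z=\lceil1/\delta\rceil^d$ cells of diameter at most $\delta$. Keep a record for each cell and each nonempty word of length at most $\lambda$, which makes $Q\le2Zk^\lambda$ records. A record is *full* when it holds $K=\lceil8QZ/(\epsilon\delta^2)\rceil$ states, and we then identify it with its empirical distribution.

*The algorithm.* To explore, draw a uniform $i\in\{1,\dots,T\}$. Play $w_j$ up to the start of the segment containing step $i$, and observe the state $s$. Play the part $u$ of that segment which ends at step $i$, and observe the state $s'$. Add $s'$ to the record of $u$ and the cell of $s$, unless that record is full.

Call a smooth model $\hat M$ on $S,A,r$ *consistent* if

$$W(\hat t(s,u),rec)\le\rho+3\delta$$

whenever $rec$ is the full record of a word $u$ and the cell of a state $s$. The consistent models form a compact set. In each phase the agent picks one which maximizes $U^*_{\hat M}$, and draws $w_j$ from its maximin distribution. If the set is empty, $w_j$ is arbitrary.

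*Consistency of $M$.* Fix a record, with word $u$. Let $\nu_l$ be the distribution of its $l$th entry, conditioned on the past up to and including the first observation of that exploration. For every $s$ in the record's cell, smoothness and the bound on the disturbance give $W(\nu_l,t(s,u))\le\rho+\delta$.

For each entry, take the indicator vector of its cell minus the conditional mean of that vector. These are martingale differences, and we use zero for entries which never arrive. Their sum has expected squared Euclidean norm at most $K$. By the Cauchy–Schwarz and Markov inequalities, its $L_1$ norm exceeds $\delta K$ with probability at most $Z/(K\delta^2)$.

Suppose this does not happen and the record is full. A 1-Lipschitz function is within $\delta/2$ of a constant on each cell, so $W(rec,\frac1K\sum_l\nu_l)\le2\delta$. By a union bound over the records, $M$ is consistent throughout the run with probability at least $1-\epsilon/8$.

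*Simulation.* Suppose $M$ is consistent at the start of phase $j$. Whenever the record of $u$ and the cell of $s$ is full,

$$W(\hat t(s,u),t(s,u))\le2\rho+6\delta\le\frac\epsilon{4J}.$$

Let $x_j$ be the probability, given the past, $\sigma_j$ and $w_j$, that a completed exploration in this phase would add an entry.

Fix $i$, and write the first $i$ actions of $w_j$ as segments $u_1,u_2,\dots$, of which the last may be partial. Replace $\hat M$ by $M$ in one segment at a time, starting with the first. This expresses the difference between the two models' expectations of the $i$th reward as

$$\sum_l\mathbf E\left[\mathbf E_{\hat t(s^{(l)},u_l)}V_l-\mathbf E_{t(s^{(l)},u_l)}V_l\right].$$

Here $s^{(l)}$ is the state at the start of segment $l$ in $M$. The function $V_l$ is the expected $i$th reward in $\hat M$, given the state at the end of that segment. It is 1-Lipschitz, with values in $[0,1]$.

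Term $l$ is at most $\epsilon/(4J)$ plus the probability that the record of $u_l$ and the cell of $s^{(l)}$ is not full. These probabilities correspond to distinct choices of the exploration index, so they sum to at most $Tx_j$. Averaging over $i$ gives

$$U_{\hat M}(\sigma_j,w_j)-Y_j\le\epsilon/4+Tx_j.$$

The expectation of $U_{\hat M}(\sigma_j,w_j)$ over $w_j$ is at least $U^*_{\hat M}\ge U^*_M$.

*Counting.* At most $QK$ entries are added, and at most one exploration is cut short. Hence $\xi\,\mathbf E\sum_jx_j\le QK+1$. With $N_0=\lceil4T(QK+1)/(\xi\epsilon)\rceil$,

$$\mathbf E\sum_j(U_M^*-Y_j)\le\left(\frac\epsilon8+\frac\epsilon4+\frac\epsilon4\right)N_0.$$

Lemma 11 applies, and $N_0T\le(C+1)X^{O(d)}k^{O(1+H)}$. ■

Lemmas 12 and 13 prove Theorem 10. We now combine the two theorems. All implied constants below are absolute.

**Corollary 14 (Tight Range)** *Assume (1), $C\le X^d$, $H\ge2^{13}$ and $X^d\le k^H\le X^{m^m}$. Then $N^*=k^{\Theta(H)}$.*

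**Proof** Every factor in Theorem 10 is $k^{O(H)}$. Theorem 5, with $B=\lfloor2^{-13}H\rfloor$ and $k-2\ge\sqrt k$, gives $N^*\ge k^{2^{-15}H}/48$. Since $k^H\ge X_0$, the factor 48 is absorbed when $X_0$ is large enough. ■

**Corollary 15 (Fixed Dimension)** *Fix $d\ge32$, $k=4$ and $\epsilon=2^{-12}$. Let $C=T$, with $T$ large enough in terms of $d$. If $\rho\le\epsilon/T$, then $N^*\le T^{O(d)}$. If $\rho\ge2^{12}m^m(\epsilon/T)\log_2X$, then*

$$N^*\ge X^{m^m/2}/96\ge T^{m^m/2}.$$

**Proof** In the first case $H\le1$, and Theorem 10 applies. In the second, $B=\lfloor\frac12m^m\log_2X\rfloor$ satisfies (2) for large $T$, and Theorem 5 applies. ■

**Corollary 16 (Growing Dimension)** *Let $m$ be large, $d=16m$, $k=4$, $C=T=m^m$ and $\epsilon=T^{-4}$. If $\rho\ge\epsilon$, then $N^*=2^{\Theta(m^m)}$. If $\rho\le\epsilon/T$, then $N^*\le2^{O(d^2\log d)}$.*

**Proof** Here $X=m^{5m}$. In the first case $H=T$, and corollary 14 applies. In the second, $H\le1$ and Theorem 10 applies. ■

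## Discussion

### Consequences for UR-MAX

UR-MAX treats a belief as known when it is close to the affine span of beliefs already measured. In our models, $f_\theta$ is 1-Lipschitz, and by (4) it separates $b_\theta$ from every linear combination of the other $b_w$. So measuring closeness in the Wasserstein distance, with any tolerance below $\gamma$, makes none of these beliefs redundant.

The lower bound is also a fixed power of the number of states. Level $\ell$ has at most $2(B+1)R_\ell^{24m-5}$ states, so

$$n\le R_L^{24m}\le q^{24m^m}\le X^{8m^m}.$$

The hard models of corollary 15 therefore need at least $n^{1/16}/96$ steps. On these models UR-MAX, which makes no use of smoothness, is optimal up to a power independent of $d$.

### Cheap Observations

The condition $C\ge T$ is used only in lemma 9. It prevents the agent from profiting by looking at the outcome of a test and resetting after a loss. When $\rho=1$, we may instead let $\alpha$ send *win* and *lose* to $s^\circ$. Lemmas 7 and 8 still hold, and now $D_{i+1}=0$ after $\alpha$. Thus, if the sensor may move the state anywhere, Theorem 5 holds for every $C\ge0$.

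### Beyond the Tight Range

When $k^H$ is much larger than $X^{m^m}$, our lower bound stops growing and our upper bound does not. In particular, we do not know whether smooth OCOMDPs of fixed dimension and unrestricted disturbance can be learned in polynomially many steps, independently of $n$. Corollary 15 shows that the degree of such a polynomial would have to be at least $d^{\Omega(d)}$.
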